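# HOW MANY NONCONVEX POLYNOMIALS SATISFY THE BICONJUGATE CONDITION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dinh, López, and Volle extended the asymptotic Farkas lemma and the Hiriart-Urruty–Phelps formula to nonconvex functions under the conditions $F^{**}(0,\cdot)=(F(0,\cdot))^{**}$ and $(f+g)^{**}=f^{**}+g^{**}$. We determine the size of these classes among polynomials of large even degree $d$ with positive definite leading form, when the decision variable has dimension $n\ge2$. The pairs $(f,g)$, not both convex, that satisfy the second condition have codimension $(6+o(1))d^{n-1}/(n-1)!$. With $m$ perturbation variables, the solutions of the first condition with $F(0,\cdot)$ nonconvex have codimension $(m+3+o(1))d^{n-1}/(n-1)!$. For all sufficiently large even $d$ we compute both codimensions exactly. We also show that, outside a subset of smaller dimension, every such solution has a normal form determined by a quadric and a direction. Weaker bounds hold for every even $d\ge4$. For these polynomials the conditions are necessary for the corresponding subdifferential formulas, so no other hypothesis can enlarge the range of those formulas.

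**Key words.** biconjugate, convex envelope, nonconvex subdifferential calculus, semialgebraic sets, Plünnecke–Ruzsa inequality

**AMS subject classifications.** Primary, 90C26, 49N15; Secondary, 14P10, 52A41

## 1. Introduction.

For a function $F$ of a perturbation $u$ and a decision variable $x$, Dinh, López, and Volle [6, Theorem 1] proved, under properness assumptions, that the dual description of functional inequalities found in [5] for convex data is valid exactly when

$$F^{**}(0,\cdot)=(F(0,\cdot))^{**}. \tag{1.1}$$

They deduced that the sum formula of Hiriart-Urruty and Phelps [7] needs no convexity, provided that

$$(f_1+\dots+f_k)^{**}=f_1^{**}+\dots+f_k^{**} \tag{1.2}$$

holds with $k=2$. Their examples show that these conditions have nonconvex solutions. In this paper we ask how many there are, and what most of them look like.

Closure conditions of this kind were later used for convex functions that are not lower semicontinuous [4]. In global optimization, (1.2) has been studied for functions with polyhedral envelopes, for which Rikun [14], Meyer and Floudas [10], and Tardella [15] gave criteria. The generic structure of the envelope of one smooth function was described by Rabier and Griewank [12], and the algebraic boundary of a convex hull by Ranestad and Sturmfels [13]. We know of no earlier estimate of the dimension of the solution set of (1.1) or (1.2).

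We work with polynomials of even degree $d$ whose leading form is positive definite, with $x\in\mathbb R^n$ and $n\ge2$. Theorem 1 gives, for large $d$, the exact codimension of the solutions for which $F(0,\cdot)$, respectively some $f_i$, is nonconvex. For two summands in the plane it equals $6d-14$. The theorem also identifies the largest family of such solutions. Its prototype is

$$(|x|^2-1)^2+\psi(x_2,\dots,x_n),\qquad \psi \text{ strictly convex},$$

whose envelope is formed along parallel chords of a sphere.

The construction is in section 3. Section 4 gives a lower bound valid for every even $d\ge4$. The sharp bound is proved in section 5. Its main difficulty is that the chords along which an envelope is formed vary with the polynomial, and may form a variety of unbounded degree. We control that degree by a linear version of the Plünnecke–Ruzsa inequality, following Petridis [11] and Lecouvey [9]. Section 6 transfers the bounds from the hypotheses of [6] to its conclusions.

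## 2. Notation and preliminary results.

Throughout, $n\ge2$, and $d\ge4$ is even. We write $P$ for the ring of real polynomials on $\mathbb R^n$ and $P_j$ for the subspace of degree at most $j$. We set

$$s_j:=\binom{j+n-1}{n-1},\qquad H_\delta(j):=s_j+s_{j-1}+\dots+s_{j-\delta+1},$$

with $s_j=0$ for $j<0$. If $\deg Q=\delta$, the image of $P_j$ in $P/(Q)$ has dimension $H_\delta(j)$. The homogeneous parts of a quadratic $Q$ are denoted by $Q_2,Q_1,Q_0$.

A polynomial of degree $d$ is *$d$-coercive* if its leading form is positive definite. Such polynomials form an open convex cone. For a $d$-coercive $h$ and $p\in\mathbb R^n$, the set

$$M(p):=\operatorname{argmin}(h-\langle p,\cdot\rangle)$$

is nonempty and compact, and meets each line in a finite set. At its points $\nabla h=p$ and $\nabla^2h\succeq0$. The union of the sets $M(p)$ is $[h=h^{**}]$, and $p\in\partial h^{**}(x)$ if and only if $x\in\operatorname{co}M(p)$; see [1].

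Two distinct points $a,b$ of the same $M(p)$ form a *tie pair* of $h$. In that case $h^{**}$ is affine on $[a,b]$, and $\varphi=h$ satisfies

$$\nabla\varphi(a)=\nabla\varphi(b),\qquad \varphi(b)-\varphi(a)=\langle\nabla\varphi(a),b-a\rangle. \tag{2.1}$$

We use the standard facts on dimension, stratification, choice, and transfer for semialgebraic sets [3]. Polynomials are identified with their coefficient vectors. The *deficiency* of $z\in\mathbb R^\ell$ is

$$\operatorname{def}z:=\ell-\operatorname{trdeg}_{\mathbb Q}\mathbb Q(z).$$

It does not increase when coordinates are deleted. We need three facts, in which $\mathbb K$ is a subfield of $\mathbb R$.

- **(T1)** A semialgebraic set of codimension $c$ contains a point of deficiency at most $c$. Indeed, its projection on some $\ell-c$ coordinates has nonempty interior.
- **(T2)** If $z$ lies in a linear subspace $V$ defined by equations with coefficients algebraic over $\mathbb K$, then $\operatorname{trdeg}_{\mathbb K}\mathbb K(z)\le\dim V$.
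- **(T3)** If $V$ is any linear subspace and $Dz\in V$ for every derivation $D:\mathbb R\to\mathbb R$ vanishing on $\mathbb K$, then $\operatorname{trdeg}_{\mathbb K}\mathbb K(z)\le\dim V$. Indeed, such derivations can be prescribed freely on a transcendence basis [8, Chapter VIII].

For subspaces $A,B$ of an algebra, $AB$ is the span of all products. The next lemma is the argument of Petridis [11], whose linear form is due to Lecouvey [9].

LEMMA 1. *Let $A,B,S$ be nonzero finite-dimensional subspaces of a commutative real algebra without zero divisors. Then*

$$\dim AB\cdot\dim S\le\dim SA\cdot\dim SB.$$

*Proof.* Choose a nonzero subspace $S'\subset S$ minimizing $\alpha=\dim S'A/\dim S'$. Let $B_j$ be the span of the first $j$ elements of a basis $(b_j)$ of $B$, and put $Y=\{x\in S':xb_j\in S'B_{j-1}\}$. Since $YAb_j\subset S'AB_{j-1}$,

$$\dim S'AB_j-\dim S'AB_{j-1}\le\dim S'A-\dim YA\le\alpha(\dim S'-\dim Y).$$

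The last bracket equals $\dim S'B_j-\dim S'B_{j-1}$. Summing over $j$ gives $\dim AB\le\dim S'AB\le\alpha\dim SB$, and $\alpha\le\dim SA/\dim S$. ∎

## 3. The biconjugate condition for polynomial data.

We consider two semialgebraic sets.

- For $m\ge1$, $\mathcal A_d$ consists of the $d$-coercive polynomials $F$ on $\mathbb R^m\times\mathbb R^n$ that satisfy (1.1) and for which $F(0,\cdot)$ is nonconvex.
- For $k\ge2$, $\mathcal B_d$ consists of the $k$-tuples of $d$-coercive polynomials on $\mathbb R^n$, not all convex, that satisfy (1.2).

Their codimensions are taken in the spaces of all data of degree at most $d$. When $F(0,\cdot)$ is convex, (1.1) just says that $F=F^{**}$ on $\{0\}\times\mathbb R^n$. Thus $\mathcal A_d$ is exactly what (1.1) adds to this elementary sufficient condition, which is (3.6) in [6].

To treat both sets together, we use systems

$$z=(f_1,\dots,f_k,G_1,\dots,G_m)\in P_d^k\times P_{d-1}^m,\qquad h:=f_1+\dots+f_k.$$

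For $\mathcal B_d$ we take $m=0$. For $\mathcal A_d$ we take $k=1$, $f_1=F(0,\cdot)$, and $G_j=\partial_{u_j}F(0,\cdot)$.

The data are *of quadric type* if there are a polynomial $Q$ of degree two and a vector $e\ne0$ such that

$$f_i=Q^2q_i+\psi_i,\qquad G_j=Qr_j+\chi_j, \tag{3.1}$$

where $q_i\in P_{d-4}$, $r_j\in P_{d-3}$, the directional derivatives $\partial_e\psi_i$ are constant, and $\partial_e\chi_j=0$. Set

$$\nu:=\frac{n^2+5n-2}{2},\qquad c_d:=k(s_{d-1}+s_{d-2}+s_{d-3}-1)+m\,s_{d-2}-\nu .$$

THEOREM 1. *Let $n\ge2$, and let $\mathcal E_d$ be $\mathcal A_d$ (with $k=1$, $m\ge1$) or $\mathcal B_d$ (with $k\ge2$, $m=0$). There is $d_0=d_0(n,k,m)$ such that the following statements hold for every even $d\ge d_0$.*

(a) $\operatorname{codim}\mathcal E_d=c_d$.

(b) *The elements of $\mathcal E_d$ that are not of quadric type form a set of codimension greater than $c_d$.*

Note that $c_d=(3k+m+o(1))\,d^{n-1}/(n-1)!$.

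The number $c_d$ comes from a parameter count. For fixed $(Q,e)$, the $\psi_i$ and $\chi_j$ range over spaces of dimensions $s_d+1$ and $s_{d-1}$. So (3.1) defines a linear space of codimension at least $c_d+\nu$. Equality holds if $Q_2(e)\ne0$, since both sums in (3.1) are then direct. Up to scalar factors, $(Q,e)$ depends on $\binom{n+2}2-1+(n-1)=\nu$ parameters. By (T2),

$$\operatorname{def}z\ge c_d\quad\text{for every system $z$ of quadric type.} \tag{3.2}$$

We first show that enough of these data satisfy the biconjugate conditions.

PROPOSITION 1. *For every even $d\ge4$, $\operatorname{codim}\mathcal E_d\le c_d$.*

*Proof.* Write $x=(x_1,x')$, and take $Q=|x|^2-1$ and $e=e_1$. Define $\theta$ by $\theta(0)=\theta'(0)=0$ and $\theta''(t)=(t+2)^{(d-4)/2}$. Then $\theta(Q)=Q^2q^0$ with $q^0\in P_{d-4}$. Put $\omega=(1+|u|^2+|x|^2)^{1/2}$ and, allowing $m=0$, consider

$$F=E+\Psi(u,x')+\lambda x_1,\qquad E:=Q^2q+Q\langle u,r\rangle+R(u,x).$$

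Here $q\in P_{d-4}$, $r\in P_{d-3}^m$, the polynomials $\Psi$ and $R$ have degree at most $d$, and every monomial of $R$ has degree at least two in $u$. We let $(q,r,R,\Psi,\lambda)$ range over the open $\varepsilon$-ball centered at

$$\big(q^0,\ 0,\ |u|^2\omega^{d-2},\ (1+|u|^2+|x'|^2)^{d/2},\ 0\big).$$

The resulting $F$ fill an open subset of the linear space of data satisfying (3.1) for $(Q,e_1)$. For small $\varepsilon$, $F$ is $d$-coercive, $\Psi$ has positive definite Hessian, and $R\ge\frac12|u|^2\omega^{d-2}$.

We claim that, for small $\varepsilon$, *$E$ majorizes its tangent affine function at $(0,y)$ whenever $|y|\ge1$.* Set

$$\Theta=1+|x|+|y|,\qquad\eta=Q(x)-Q(y),\qquad\Delta=(\eta^2+Q(y)|x-y|^2)^{1/2},$$

and write $\beta_\varphi=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle$. Below, $c$ and $C$ denote positive constants depending only on $n,m,d$. We have

$$\beta_{\theta(Q)}=\big[\theta(Q(x))-\theta(Q(y))-\theta'(Q(y))\eta\big]+\theta'(Q(y))|x-y|^2 .$$

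By Taylor's formula the bracket is at least $c\Theta^{d-4}\eta^2$. The last term is nonnegative, and it is at least $c\Theta^{d-4}Q(y)|x-y|^2$ if $|x|\le2|y|$. If $|x|>2|y|$, then $Q(y)|x-y|^2\le\eta^2$. In both cases $\beta_{\theta(Q)}\ge c\Theta^{d-4}\Delta^2$.

For $\tilde q=q-q^0$, direct expansion gives

$$\beta_{Q^2\tilde q}=Q(y)^2\beta_{\tilde q}+2Q(y)\big[\eta(\tilde q(x)-\tilde q(y))+|x-y|^2\tilde q(y)\big]+\eta^2\tilde q(x).$$

Since $0\le Q(y)\le\Theta^2$, its absolute value is at most $C\varepsilon\Theta^{d-4}\Delta^2$. Similarly,

$$|Q(x)r(x)-Q(y)r(y)|\le|\eta||r(x)|+Q(y)|r(x)-r(y)|\le C\varepsilon\Theta^{d-3}\Delta .$$

So, for small $\varepsilon$, $E$ exceeds its tangent at $(0,y)$ by at least

$$c\Theta^{d-4}\Delta^2-C\varepsilon|u|\Theta^{d-3}\Delta+\tfrac12|u|^2\omega^{d-2}. \tag{3.3}$$

If $\omega\ge\Theta/10$, this is nonnegative for small $\varepsilon$ by the arithmetic–geometric mean inequality. Otherwise $1,|u|,|x|<\Theta/10$, so $\Delta\ge\Theta^2/2\ge|u|\Theta$, and the first term dominates the second. The claim follows.

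Let $h=F(0,\cdot)$; we always have $F^{**}(0,\cdot)\le h^{**}\le h$. By the claim and the convexity of $\Psi$, these three functions agree for $|x|\ge1$. Taking $|y|=1$ gives $E\ge0$, so $F^{**}\ge\Psi+\lambda x_1$. For $|x|<1$, the chord of the unit sphere through $x$ parallel to $e_1$ shows that $h^{**}(x)\le\Psi(0,x')+\lambda x_1$. Therefore

$$F^{**}(0,x)=h^{**}(x)=\max\{Q(x),0\}^2q(x)+\Psi(0,x')+\lambda x_1. \tag{3.4}$$

This proves (1.1). Since (3.4) is linear in the parameters, which range over a convex set, any $k$ such functions with $m=0$ satisfy (1.2).

By (3.3) with $u=0$ and $|y|=1$, the set $[h>h^{**}]$ is the open unit ball. Inside it, $h^{**}$ is affine exactly on the segments parallel to $e_1$. Thus the data determine both the ball and the direction.

Affine changes of $x$ carry the construction to every pair consisting of an ellipsoid and a direction. These pairs form a manifold of dimension $\nu$. Hence a semialgebraic subset of $\mathcal E_d$ maps semialgebraically onto this manifold, and each fiber has codimension at most $c_d+\nu$ in the space of data. The result follows. ∎

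## 4. Families of tie pairs.

We call a system $z$ *tied* if $h$ is $d$-coercive and nonconvex and if, for every tie pair $(a,b)$ of $h$, each $f_i$ satisfies (2.1) and each $G_j$ satisfies $G_j(a)=G_j(b)$.

LEMMA 2. *The system of every element of $\mathcal E_d$ is tied.*

*Proof.* Under (1.1), $F^{**}$ is affine on $\{0\}\times[a,b]$ and equals $F$ at the endpoints. An affine function supporting $F^{**}$ at the midpoint therefore touches $F$ from below at both endpoints. Hence $\nabla F(0,a)=\nabla F(0,b)$.

Under (1.2), each $f_i^{**}$ is affine on $[a,b]$ and equals $f_i$ at $a$ and $b$, so the same argument gives (2.1) for $f_i$. Moreover, $h$ is nonconvex, since otherwise (1.2) would force $f_i=f_i^{**}$ for all $i$. ∎

Suppose that a smooth family $(a(t),b(t))$ satisfies (2.1) for some $\varphi$. Put $v=b-a$ and $p=\nabla\varphi(a)=\nabla\varphi(b)$. Differentiating the second equation in (2.1) gives

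$$\langle\mathrm dp,v\rangle=0. \tag{4.1}$$

LEMMA 3. *Let $h$ be $d$-coercive and nonconvex. There are a connected open set $T\subset\mathbb R^{n-1}$ and analytic immersions $a,b:T\to\mathbb R^n$, with images in an algebraic hypersurface, such that each $(a(t),b(t))$ is a tie pair and $v(t)$ is tangent to neither immersion at $t$.*

*Proof.* Let $Z$ be the semialgebraic set of points that belong to a tie pair, and let $\Omega=[h>h^{**}]$. The open set $\Omega$ is nonempty. Its complement has nonempty interior, because $\nabla h$ maps it onto $\mathbb R^n$. So $\operatorname{bd}\Omega$ has dimension $n-1$. All but finitely many points of the segment joining a tie pair lie in $\Omega$, and hence $Z\subset\operatorname{bd}\Omega$.

Conversely, let $x_j\in\Omega$ converge to $x\in\operatorname{bd}\Omega\setminus Z$, and take $p_j\in\partial h^{**}(x_j)$. Along a subsequence, $p_j\to p\in\partial h^{**}(x)$, and $M(p)=\{x\}$. Each $M(p_j)$ has at least two points, so it lies in $Z$. These sets are uniformly bounded and accumulate only in $M(p)$. Thus $x\in\operatorname{cl}Z$, and $\dim Z=n-1$.

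Choose an analytic semialgebraic hypersurface $Y\subset Z$ on which $\nabla h|_Y$ has constant rank $\rho$. We shall use the following observation about any smooth family of tie pairs. If $v=\mathrm da(\xi)$, then (4.1) gives $\langle\nabla^2h(a)v,v\rangle=0$. By semidefiniteness,

$$\mathrm dp(\xi)=\nabla^2h(a)v=0. \tag{4.2}$$

The same holds with $b$ in place of $a$.

If $\rho=n-1$, choose semialgebraically a partner $b$ for each $a\in Y$, and restrict to a chart on which this choice is analytic. Since $p=\nabla h(b)$ is an immersion, so is $b$, and (4.2) excludes tangency.

If $\rho<n-1$, the rank theorem gives a chart $\sigma(y,w)$ of $Y$, defined on a product of balls, with $\nabla h(\sigma(y,w))=p(w)$ and $p$ an immersion. Distinct points of a fiber $\sigma(\cdot,w)$ form tie pairs. Fix one fiber. If all its chords were tangent to it at their first endpoint, it would be an open subset of an affine space of positive dimension. This is impossible inside $M(p)$.

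By analyticity, the chords tangent at the first endpoint form a nowhere dense set, and likewise for the second endpoint. Choose $y_0,y_1$ whose chord is tangent to the fiber at neither end, and put $a=\sigma(y_0+y,w)$ and $b=\sigma(y_1+y,w)$. By (4.2), tangency of this chord to $Y$ would imply tangency to the fiber. It remains to restrict to a small neighborhood. ∎

Fix such a family. The polynomials vanishing on $a(T)$ form a prime ideal of height one, say $(Q_a)$; define $Q_b$ likewise. Let $Q$ generate $(Q_a)\cap(Q_b)$, and put $\delta=\deg Q$. Since $Q$ is square-free, we may shrink $T$ so that $\nabla Q(a)$ and $\nabla Q(b)$ never vanish. Then

$$\langle\nabla Q(a),v\rangle\ne0,\qquad\langle\nabla Q(b),v\rangle\ne0. \tag{4.3}$$

In particular, $Q$ has two simple zeros on each line $ab$, so $\delta\ge2$.

We introduce three linear spaces, defined by identities on $T$:

$$\begin{aligned}
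K&:=\{G\in P: G(a)=G(b)\},\\
L&:=\{\varphi\in P:\varphi\text{ satisfies (2.1)}\},\\
W&:=\{\varphi\in P:\langle\nabla\varphi(a),v\rangle=\langle\nabla\varphi(b),v\rangle=\varphi(b)-\varphi(a)\}.
\end{aligned}$$

Clearly $(Q^2)\subset L\subset W$. None of these objects changes if we shrink $T$ or exchange $a$ and $b$. For a space $V$ of polynomials, $V_j=V\cap P_j$, with codimension taken in $P_j$. We write $\overline V$ for its image in $P/(Q)$, and $V(a)=\{\varphi\circ a:\varphi\in V\}$.

LEMMA 4. *The following statements hold.*

(a) *$W\cap(Q)=(Q^2)$. Hence $\operatorname{codim}V=H_{2\delta}(d)-\dim\overline V$ for $V=L_d$ and $V=W_d$.*

(b) $\operatorname{codim}L_d\ge\operatorname{codim}K_{d-1}\ge\frac12H_\delta(d-2)$.

(c) $\dim\overline{L_d}\le\frac12H_\delta(d+1)+1$.

*Proof.* (a) If $Q\chi\in W$, then (4.3) gives $\chi(a)=\chi(b)=0$.

For the other parts, choose affine coordinates and shrink $T$ so that $a_1,b_1,v_1$ never vanish.

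(b) The surjection $\partial_1:P_d\to P_{d-1}$ maps $L_d$ into $K_{d-1}$, which gives the first inequality. The space of $G\in P_{d-2}$ with $G\in K$ and $x_1G\in K$ has codimension at most $2\operatorname{codim}K_{d-1}$. Its elements satisfy $v_1G(a)=v_1G(b)=0$, so it is contained in $(Q)$.

(c) The spaces $\overline{L_d}$ and $x_1\overline{L_d}$ have the same dimension and lie in $\overline{P_{d+1}}$. It suffices to show that their intersection has dimension at most two.

Let $\varphi,\tilde\varphi\in L$ with $\tilde\varphi\equiv x_1\varphi\pmod Q$. Put $p=\nabla\varphi(a)$ and $\sigma=\langle p,v\rangle$. Let $n_a,n_b$ be the multiples of $\nabla Q(a),\nabla Q(b)$ whose scalar product with $v$ is $1$. For some scalar functions $\lambda_a,\lambda_b$,

$$\nabla\tilde\varphi(a)=a_1p+\varphi(a)e_1+\lambda_an_a=b_1p+\varphi(b)e_1+\lambda_bn_b .$$

The scalar product of this vector with $v$ is $b_1\varphi(b)-a_1\varphi(a)$. Since $\varphi(b)-\varphi(a)=\sigma$, we get $\lambda_a=v_1\sigma=-\lambda_b$. Therefore

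$$p=\sigma\zeta,\qquad\zeta:=n_a+n_b-e_1/v_1 .$$

By (4.1), $\mathrm d\sigma=-\sigma\langle\mathrm d\zeta,v\rangle$. If $\sigma$ and $\varphi(a)$ vanish at one fixed point of $T$, it follows that $\sigma\equiv0$, then $p\equiv0$, and then $\varphi\in(Q)$. ∎

PROPOSITION 2. *Every tied system satisfies*

$$\operatorname{def}z\ge\operatorname{def}h+(k-1)\operatorname{codim}L_d+m\operatorname{codim}K_{d-1}. \tag{4.4}$$

*Consequently, for every even $d\ge4$,*

$$\operatorname{codim}\mathcal E_d\ge\tfrac12(k+m-1)(s_{d-2}+s_{d-3}).$$

*Proof.* The set of all tie pairs of $h$ is semialgebraic over $\mathbb Q(h)$. By the transfer principle, its points with coordinates algebraic over $\mathbb Q(h)$ are dense in it. The linear conditions that these points impose on $f_i$ and $G_j$ thus define subspaces of $L_d$ and $K_{d-1}$.

Apply (T2), with $\mathbb K=\mathbb Q(h)$, to $f_1,\dots,f_{k-1}$ and the $G_j$. Since $f_k$ is determined by $h$ and the other summands, (4.4) follows. The last assertion follows from Lemma 2, Lemma 4(b), and (T1). ∎

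## 5. Rigidity of the largest families. Proof of Theorem 1.

In view of (T1), (3.2), Proposition 1, and Lemma 2, Theorem 1 is a consequence of the next result.

PROPOSITION 3. *Fix $n\ge2$, $k\ge1$, and $m\ge0$ with $k+m\ge2$. For all sufficiently large even $d$, every tied system with $\operatorname{def}z\le c_d$ is of quadric type.*

*Proof.* Put $N=s_d$, so that $\operatorname{def}z\le(3k+m)N$. Fix a family as in Lemma 3. All $O$ and $o$ estimates refer to $d\to\infty$ and depend only on $n,k,m$. For fixed $\rho$ and $j$ we have $H_\rho(d+j)=(\rho+o(1))N$. Thus (4.4) and Lemma 4(b) give $\delta\le6k+2m$ for large $d$.

*Step 1: the space $\overline{W_d}$ is large.* Let $D$ be a derivation of $\mathbb R$ that vanishes on the coefficients of $Q$. Let $Dh\in P_d$ be obtained by applying $D$ to the coefficients of $h$. Fix $t\in T$, and apply $D$ coordinatewise to $a$, $b$, and $p=\nabla h(a)$.

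From $Q(a)=0$ we get $\langle\nabla Q(a),Da\rangle=0$, so $Da$ is tangent to $a(T)$. By (4.1), $\langle\nabla^2h(a)Da,v\rangle=0$. Now $Dp=\nabla(Dh)(a)+\nabla^2h(a)Da$, and the same relations hold at $b$. Hence

$$\langle\nabla(Dh)(a),v\rangle=\langle Dp,v\rangle=\langle\nabla(Dh)(b),v\rangle .$$

Applying $D$ to $h(b)-h(a)=\langle p,v\rangle$ gives $(Dh)(b)-(Dh)(a)=\langle Dp,v\rangle$. Thus $Dh\in W_d$.

Since $Q$ has $O(1)$ coefficients, (T3) yields $\operatorname{def}h\ge\operatorname{codim}W_d-O(1)$. Using (4.4), the inclusion $L\subset W$, and Lemma 4, we get

$$(3k+m)N\ge k(4N-\dim\overline{W_d})+mN-o(N).$$

Therefore $\dim\overline{W_d}\ge(1-o(1))N$.

*Step 2: $Q$ is quadratic.* The space $\overline{W_d}$ embeds in $W_d(a)\times W_d(b)$. By symmetry we may assume that $S=W_d(b)$ has dimension at least $N/3$. Put $A=P_d(a)$ and $B=P_d(b)$, in the algebra of analytic functions on $T$.

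We have $S\subset B$. The identity $\varphi(b)=\varphi(a)+\langle\nabla\varphi(a),b-a\rangle$ shows that also $S\subset A\,P_1(b)$. Hence $SA$ and $SB$ have dimension at most $(n+1)H_\delta(2d)=O(N)$. Lemma 1 gives

$$\dim AB=O(N). \tag{5.1}$$

After permuting coordinates and shrinking $T$, we may use $a'=(a_1,\dots,a_{n-1})$ as coordinates on $T$. Let $y$ be any other coordinate of $(a,b)$. The polynomial relations among $(a',y)$ form a prime ideal of height at most one, which is zero or principal. If this ideal contains no nonzero element of degree at most $\rho$, then $\dim AB\ge H_\rho(d)$. By (5.1), each $y$ therefore satisfies a nontrivial relation $R_y(a',y)=0$ of degree $O(1)$.

The coefficients of these relations generate a field $\mathbb K$ of transcendence degree $O(1)$. If $a'(t)$ is rational and lies outside a proper algebraic set, then $(a(t),b(t))$ is algebraic over $\mathbb K$. Such $t$ are dense in $T$, so they suffice to define $L_d$ and $K_{d-1}$. By (T2),

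$$\operatorname{def}z\ge k\operatorname{codim}L_d+m\operatorname{codim}K_{d-1}-\operatorname{trdeg}_{\mathbb Q}\mathbb K. \tag{5.2}$$

By Lemma 4, the right-hand side is at least $\frac\delta2(3k+m)N-o(N)$. So $\delta=2$ for large $d$. A second use of (5.2) then gives

$$\dim\overline{L_d}\ge(1-o(1))N. \tag{5.3}$$

*Step 3: for $n\ge3$, the lines $ab$ are parallel or concurrent.* By (5.3) and symmetry, assume that $\dim L_d(a)\ge N/3$. In this step $\partial_i$ denotes $\partial/\partial t_i$. The vectors $\partial_1a,\dots,\partial_{n-1}a,v$ form a basis. So there is an analytic matrix $J$ with

$$\partial_jb\equiv\sum_iJ_{ij}\partial_ia\pmod v.$$

We claim that $J$ is everywhere a scalar matrix.

For $\varphi\in L_d$, put $\psi=\varphi(a)$, $p=\nabla\varphi(a)$, and $\sigma=\langle p,v\rangle$. The components of $p$ are linear combinations of $\sigma$ and the $\partial_i\psi$, with analytic coefficients independent of $\varphi$. The matrix

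$$\Pi_{ij}:=\langle\partial_ip,\partial_ja\rangle=\partial_{ij}\psi-\langle p,\partial_{ij}a\rangle$$

is symmetric. So is $\Pi J$, because (4.1) gives $(\Pi J)_{ij}=\langle\nabla^2\varphi(b)\partial_ib,\partial_jb\rangle$.

Only scalar matrices $J$ make $\Pi J$ symmetric for every symmetric $\Pi$. Thus, if the claim fails, some entry of $\Pi J-J^{\mathsf T}\Pi=0$ gives, on an open set, an equation $\mathcal D\psi=\gamma\sigma$. Here $\mathcal D$ is a linear second-order operator with nonzero principal part, and $\mathcal D$ and $\gamma$ are analytic and independent of $\varphi$.

If $\gamma\not\equiv0$, restrict to $[\gamma\ne0]$, solve for $\sigma$, and substitute in the identity $\partial_1\sigma=\langle p,\partial_1v\rangle$. In either case, all $\psi\in L_d(a)$ satisfy one homogeneous linear equation of order $\ell\in\{2,3\}$, whose principal part is nonzero at some point $t_0$.

A nonzero $\psi\in P_d(a)$ vanishes at $t_0$ to order at most $2d$. Indeed, projection from $b_0=b(t_0)$ gives local coordinates $w$ on $T$, ranging in an affine hyperplane, in which

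$$a=b_0-\frac{\langle\nabla Q(b_0),w\rangle}{Q_2(w)}\,w .$$

Here $Q_2(w)\ne0$ by (4.3), and $Q_2(w)^d\psi$ is a polynomial in $w$ of degree at most $2d$.

The lowest homogeneous Taylor term of a solution is annihilated by the principal part frozen at $t_0$. This operator maps the forms of degree $j$ onto those of degree $j-\ell$, since its adjoint is multiplication by a nonzero form. Summing the dimensions of its kernels over $j\le2d$, we obtain

$$\dim L_d(a)\le3\binom{2d+n-2}{n-2}=o(N).$$

This contradiction proves the claim.

Now choose affine coordinates with $a(t_0)=0$ and $v_n(t_0)\ne0$. Write $v/v_n=(\xi,1)$ and $a-a_nv/v_n=(y,0)$. By the claim there is a scalar function $\mu$ such that, modulo $v$,

$$\mathrm d(\xi,1)\equiv\mu\,\mathrm da,\qquad \mathrm d(y,0)\equiv(1-a_n\mu)\,\mathrm da .$$

So $y$ is a coordinate system near $t_0$, and $\mathrm d\xi=\kappa\,\mathrm dy$ for a scalar function $\kappa$. Then $\mathrm d\kappa\wedge\mathrm dy_i=0$ for every $i$. As $n-1\ge2$, $\kappa$ is constant and $\xi=\kappa y+\xi_0$. The lines are parallel if $\kappa=0$, and concurrent otherwise.

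*Step 4: the same conclusion holds for $n=2$.* Assume that $v_1\ne0$, and put $S=K_{d-1}(a)=K_{d-1}(b)$. By Lemma 4(a), $\varphi\mapsto(\partial\varphi/\partial x_2)(a)$ defines a map $\overline{L_d}\to S$. On its kernel $p$ is constant, by (4.1), so the kernel has dimension at most two. Hence (5.3) gives $\dim S\ge(1-o(1))d$.

We work in the field of meromorphic functions on $T$. Let $\mathbb F=\mathbb R(S)$ and $\delta_a=\deg Q_a\le2$. Some real linear combination $y$ of $a_1,a_2$ generates the finite extension $\mathbb R(a)/\mathbb F$. If its degree exceeded $\delta_a$, the sum $S+yS+\dots+y^{\delta_a}S$ would be direct. This is impossible for large $d$, because the sum lies in $P_{d+1}(a)$, which has dimension at most $\delta_a(d+2)$. So $[\mathbb R(a):\mathbb F]\le\deg Q_a$, and likewise for $b$.

If $Q$ is irreducible, it defines a nonsingular conic. The isomorphism $\mathbb R(a)\to\mathbb R(b)$ sending $a$ to $b$ fixes $\mathbb F$ and is not the identity. Extensions of degree at most two are normal, so this isomorphism is an involution of $\mathbb R(a)$. It induces a projective involution of the conic. By Frégier's theorem [2, Chapter 16], the chords joining corresponding points of such an involution pass through one point of the projective plane. This is the desired conclusion.

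If $Q$ is a product of two linear factors, then $\mathbb R(a)=\mathbb F=\mathbb R(b)$. So affine parameters on the two lines are related by a Möbius map. This map is affine, because a nonconstant element of $S$ is a polynomial in both parameters. Hence $(a,b)$ runs along a line in $\mathbb R^4$, and we may write $v=v^0+tv^1$.

Suppose that $v^0$ and $v^1$ are independent. For $\varphi\in L_d$, (4.1) gives $p'(t)=\pi(t)\,(-v_2(t),v_1(t))$, where $\pi$ is a polynomial of degree at most $d-3$. The class of $\varphi$ is determined by $\pi$ and three constants of integration, so $\dim\overline{L_d}\le d+1$. Lemma 4 yields $\operatorname{codim}L_d\ge3d-3$ and $\operatorname{codim}K_{d-1}\ge d-1$. A line in $\mathbb R^4$ has six parameters, so (5.2) holds with a field of transcendence degree at most six. Thus

$$\operatorname{def}z\ge k(3d-3)+m(d-1)-6=c_d+k,$$

a contradiction. Therefore $v$ has constant direction.

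*Step 5: parallel lines give quadric type.* By (4.3), after scaling $Q$ we can choose affine coordinates in which the common direction is $e_1$ and $Q=x_1^2-\varrho(x')$. The pairs of the family are $(\pm\sqrt{\varrho(x')},x')$, with $x'$ in an open set. Division by $Q$ does not raise total degrees, and gives

$$f_i=Q^2q+Q(\alpha_1+x_1\beta_1)+\alpha_0+x_1\beta_0,\qquad G_j=Qr+\alpha+x_1\beta,$$

where the Greek letters denote polynomials in $x'$. The condition $f_i\in W$ reads $\alpha_1\pm\sqrt\varrho\,\beta_1=0$, so $\alpha_1=\beta_1=0$. Equality of the gradients then gives $\nabla\beta_0=0$. Finally, $G_j\in K$ gives $\beta=0$. This is (3.1).

*Step 6: concurrent lines give quadric type.* Take the common point as origin, and let $p=\nabla h(a)$. We show that $p$ is constant.

Since $a$ is parallel to $v$, (4.1) shows that $\langle p,a\rangle-h(a)=\langle p,b\rangle-h(b)$ is a constant $\gamma$. So $Q$ divides $\langle x,\nabla h\rangle-h-\gamma$, and $Q_2$ divides the leading form of $h$. Hence $Q_2$ is definite, and both $Q_2$ and $Q$ are irreducible over $\mathbb R$.

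If $Q_1=0$, then $b=-a$. So $0\in\operatorname{co}M(p(t))$ for every $t$. An affine function supporting $h^{**}$ at $0$ then touches $h$ at every $a(t)$, and $p$ is constant.

If $Q_1\ne0$, put $\Lambda=Q_1+Q_0$. Computing the product of the roots of $\lambda\mapsto Q(\lambda a)$ gives $b=-Q_0a/\Lambda(a)$ wherever $a\neq0$. Let $G\in K$ have the least degree $\ell$ in its class modulo $Q$, and suppose that $\ell\ge1$. Its leading form $G^{\rm top}$ is not divisible by $Q_2$. The polynomial

$$\Lambda(x)^\ell\big[G(x)-G(-Q_0x/\Lambda(x))\big]$$

vanishes on $a(T)$, so it is divisible by $Q$. But its leading form is $Q_1^\ell G^{\rm top}$, which is not divisible by $Q_2$. Thus every element of $K$ is constant modulo $Q$. The partial derivatives of $h$ belong to $K$, so again $p$ is constant.

Now any two distinct points of $a(T)\cup b(T)$ form a tie pair. Since $z$ is tied, each $G_j$ is constant on this set, and each $f_i$ has the same tangent affine function at all its points. So $G_j$ is constant modulo $Q$ and, by Lemma 4(a), $f_i$ is affine modulo $Q^2$. This is (3.1), with any $e$. ∎

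## 6. Consequences for nonconvex subdifferential calculus.

By [6, Theorem 1], condition (1.1) is necessary for the dual description of functional inequalities. The subdifferential formulas in [6] are stated only as implications. For our data they can be reversed. Here $\partial_\varepsilon$ is the $\varepsilon$-subdifferential of convex analysis, and $\operatorname{pr}$ is the projection of $\mathbb R^m\times\mathbb R^n$ onto $\mathbb R^n$.

PROPOSITION 4. *Let $F,f_1,f_2$ be $d$-coercive. Then* (1.1) *is equivalent to*

$$\partial F(0,\cdot)(x)=\limsup_{\varepsilon\to0_+}\operatorname{pr}\partial_\varepsilon F(0,x)\quad\forall x\in\mathbb R^n, \tag{6.1}$$

*and* (1.2) *with $k=2$ is equivalent to*

$$\partial(f_1+f_2)(x)=\bigcap_{\varepsilon>0}\operatorname{cl}\big(\partial_\varepsilon f_1(x)+\partial_\varepsilon f_2(x)\big)\quad\forall x\in\mathbb R^n. \tag{6.2}$$

*Proof.* The direct implications are [6, Theorem 2 and Proposition 4].

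Assume (6.1). Fix $p\in\mathbb R^n$ and take $x\in M(p)$, so that $p\in\partial h(x)$. There are $(u_i^*,p_i)\in\partial_{\varepsilon_i}F(0,x)$ with $(p_i,\varepsilon_i)\to(p,0)$. Hence

$$F^{**}(0,y)\ge h(x)+\langle p_i,y-x\rangle-\varepsilon_i\quad\forall y\in\mathbb R^n.$$

In the limit, $F^{**}(0,y)\ge\langle p,y\rangle-h^*(p)$. Taking the supremum over $p$ gives $F^{**}(0,\cdot)\ge h^{**}$, and the reverse inequality always holds. Under (6.2), the same argument applies with $f_1^{**}+f_2^{**}$ in place of $F^{**}(0,\cdot)$. ∎

COROLLARY 1. *Fix $n\ge2$, and let $d$ be even and sufficiently large. The pairs of $d$-coercive polynomials, not both convex, that satisfy the Hiriart-Urruty–Phelps formula* (6.2) *form a set of codimension exactly*

$$2(s_{d-1}+s_{d-2}+s_{d-3})-\frac{n^2+5n+2}{2}.$$

*If $\mathcal Z\subset P_d^2$ is semialgebraic and its dimension is less than this number, then for almost every $z_0\in P_d^2$, a $d$-coercive pair in $z_0+\mathcal Z$ satisfies* (6.2) *if and only if both its members are convex.*

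*Proof.* The first assertion follows from Theorem 1 and Proposition 4. For the second, the algebraic difference $\mathcal B_d-\mathcal Z$ has dimension less than $\dim P_d^2$, so almost every $z_0$ lies outside it. ∎

In the same way, Theorem 1 gives the codimension of the $d$-coercive solutions of (6.1) with $F(0,\cdot)$ nonconvex, for large even $d$. When $n=2$ it equals $(m+3)d-m-10$.

*Remark* 1. We have not estimated $d_0$, and we do not know whether Theorem 1(a) holds for every even $d\ge4$. Below $d_0$ we have only the bounds of Propositions 1 and 2. Coercivity is used to produce tie pairs and again in Step 6. Our results therefore do not cover data whose envelope is determined at infinity, such as the example $\sqrt{|u|}+\exp(-x^2)$ in [6].

## REFERENCES

[1] J. Benoist and J.-B. Hiriart-Urruty, *What is the subdifferential of the closed convex hull of a function?*, SIAM J. Math. Anal., 27 (1996), pp. 1661–1679.

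[2] M. Berger, *Geometry II*, Springer, Berlin, 1987.

[3] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[4] R. Correa, A. Hantoute, and M. A. López, *Weaker conditions for subdifferential calculus of convex functions*, J. Funct. Anal., 271 (2016), pp. 1177–1212.

[5] N. Dinh, M. A. Goberna, M. A. López, and M. Volle, *Convex inequalities without constraint qualification nor closedness condition, and their applications in optimization*, Set-Valued Var. Anal., 18 (2010), pp. 423–445.

[6] N. Dinh, M. A. López, and M. Volle, *Functional inequalities in the absence of convexity and lower semicontinuity with applications to optimization*, SIAM J. Optim., 20 (2010), pp. 2540–2559.

[7] J.-B. Hiriart-Urruty and R. R. Phelps, *Subdifferential calculus using ε-subdifferentials*, J. Funct. Anal., 118 (1993), pp. 154–166.

[8] S. Lang, *Algebra*, 3rd ed., Springer, New York, 2002.

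[9] C. Lecouvey, *Plünnecke and Kneser type theorems for dimension estimates*, Combinatorica, 34 (2014), pp. 331–358; arXiv:1109.0134.

[10] C. A. Meyer and C. A. Floudas, *Convex envelopes for edge-concave functions*, Math. Program., 103 (2005), pp. 207–224.

[11] G. Petridis, *New proofs of Plünnecke-type estimates for product sets in groups*, Combinatorica, 32 (2012), pp. 721–733.

[12] P. J. Rabier and A. Griewank, *Generic aspects of convexification with applications to thermodynamic equilibrium*, Arch. Rational Mech. Anal., 118 (1992), pp. 349–397.

[13] K. Ranestad and B. Sturmfels, *The convex hull of a variety*, arXiv:1004.3018, 2010.

[14] A. D. Rikun, *A convex envelope formula for multilinear functions*, J. Global Optim., 10 (1997), pp. 425–437.

[15] F. Tardella, *Existence and sum decomposition of vertex polyhedral convex envelopes*, Optim. Lett., 2 (2008), pp. 363–375.
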